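# Worst-Case Breakdown in Ranking Aggregation: Impossibility and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees for gossip-based ranking aggregation depend on the stability radius of the dataset and degenerate near ties. We study how far this dependence can be removed by changing the voting rule. For every rule on $n$ items that respects unanimous comparisons, and for any number $N$ of voters, there is a dataset on which $b\le n-1$ corrupted ballots move the consensus by at least $b(n+1)/6$ in Kendall-$\tau$ distance. This is tight up to a constant factor. In particular, $n-1$ ballots can reverse a third of all pairs and make the Spearman correlation with the clean consensus nonpositive, however large the electorate. This level of correlation is a sharp threshold. For each $\gamma>0$ and all large $n$, we construct a deterministic decoder for Borda gossip that keeps the correlation above $-\gamma$ on every dataset, against $c(\gamma)N/n$ corrupted ballots. In Kendall-$\tau$ distance, the threshold is exactly $(n^2-1)/6$ for rules with private randomness. For deterministic rules it lies between $1/3$ and $11/24+o(1)$ of the diameter.

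## 1 Introduction

In *ranking aggregation*, $N$ voters each order $n$ items, and a rule turns these ballots into one *consensus ranking*. Le Caillec, van Elst, Colin and Clémençon [1] show how a network can compute such a consensus without a server. Each node embeds its ballot by a map $\phi$, the embeddings are averaged by gossip, and each node decodes its estimate by a map $\psi$. Their guarantees involve the *stability radius* $r_\psi(\bar{\mathbf x})$, the distance from the average embedding to the set of points with a different output. In particular, [1, Proposition 1] shows that moving the consensus by a Kendall-$\tau$ distance $\delta$ requires a corrupted fraction of at least
$$
\frac{r_\psi(\bar{\mathbf x})}{2\max_\sigma\|\phi(\sigma)\|}.
$$

This bound vanishes near ties and does not grow with $\delta$. For the Borda and Copeland rules this cannot be avoided, since one ballot can reverse their whole output (Example 1). One could still hope that another embedding, decoder or protocol degrades gracefully, so that a small corrupted fraction causes a small error on *every* dataset. The elementary obstruction allows this. Passing from a unanimous electorate to the opposite one, $b$ ballots at a time, forces only a jump of $\binom n2/\lceil N/b\rceil$, which tends to zero as $N$ grows.

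We show that graceful degradation is impossible, and we locate the error level at which guarantees for all datasets begin. Our only axiom is the Pareto property: if every voter ranks $i$ above $j$, so does the consensus.

**Contributions.** *(i)* For every Pareto rule and every $N$, some change of $b\le n-1$ ballots moves the consensus by at least $b(n+1)/6$ (Theorem 1). The order $bn$ is optimal (Proposition 1). *(ii)* We construct decoders for Borda gossip that limit the damage on every dataset, even when the number of corrupted ballots is proportional to $N$ (Theorems 2 and 3). They tolerate a fraction of order $1/n$, the best possible order for decoders of the Borda average (Proposition 2). *(iii)* We prove that there is no intermediate regime. At each error level, either $n-1$ ballots defeat every rule, or some rule resists a positive fraction of the voters (Theorem 4). The thresholds are as follows, where $D_\rho$ and $D_\tau$ are the diameters of the two distances.

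| Rules | Spearman-$\rho$ threshold | Kendall-$\tau$ threshold |
|---|---|---|
| Private randomness | exactly $D_\rho/2$ | exactly $(n^2-1)/6$ |
| Deterministic | $(1/2+o(1))D_\rho$ | between $D_\tau/3$ and $(11/24+o(1))D_\tau$ |

**Other related work.** Goibert et al. [2] bound the breakdown functions of particular ranking medians at a given distribution, and they gain robustness by allowing ties. Liang et al. [3] obtain stability without a margin by returning sets of rankings. Our bounds concern all Pareto rules that return a single ranking.

The impossibility theorems of Chichilnisky [4] and Baigent [5] exclude anonymous, unanimous rules that are continuous or preserve proximity. They do not quantify the jump that a given number of ballots can cause. The closest quantitative result we know is due to Wood, Mendes and Pulaj [6], who use cyclic profiles to rule out approximate agreement on rankings under crash faults. Their validity condition refers to the correct processes only, and their hard profiles need at least of order $N/n$ faults. We also use cyclic ballots, but need only $n-1$ corruptions for any $N$.

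Several ingredients have earlier sources. Our fixed-point argument is in the spirit of lower bounds for set agreement [7] and of quantitative discontinuity theorems [8]. Rounding after a common random shift is a standard device [9]. Lemma B.1 starts from a classical brick partition, of the kind studied in [10]. The idea of ordering cells so that each has few earlier neighbors, and then labeling them greedily, comes from work on independent transversals [11, 12].

## 2 Background and preliminaries

Throughout, $n\ge2$ and $[n]=\{1,\dots,n\}$. A ranking $\sigma\in\mathfrak S_n$ gives rank $\sigma(i)$ to item $i$, and we identify it with the vector $(\sigma(1),\dots,\sigma(n))$. Item $i$ is *above* $j$ if $\sigma(i)<\sigma(j)$. We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, and $\operatorname{clip}(s)=\min(1,\max(0,s))$. Floors of vectors are taken coordinatewise. For $\mathbf a\in\mathbb Z^n$, the ranking $\operatorname{sort}(\mathbf a)$ lists the items by increasing $a_i$, breaking ties by increasing index.

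**Ranking aggregation and breakdown.** The Kendall distance $d_\tau(\sigma,\sigma')$ counts the pairs that $\sigma$ and $\sigma'$ order differently. The Spearman distance is $d_\rho(\sigma,\sigma')=\|\sigma-\sigma'\|^2$. Their maxima are
$$
D_\tau=\binom n2,\qquad D_\rho=\frac{n(n^2-1)}3,
$$
and the Spearman correlation is $1-2d_\rho/D_\rho$.

A *dataset* is a tuple $X=(\sigma_1,\dots,\sigma_N)$. We write $h(X,X')$ for the number of voters whose ballots differ in $X$ and $X'$. A *rule* is a map $F:\mathfrak S_n^N\to\mathfrak S_n$. It is *Pareto* if $F(X)$ ranks $i$ above $j$ whenever every ballot of $X$ does.

A *randomized* rule also takes random coins, and must be Pareto for every value of them. When two outputs of a randomized rule are compared, they use independent coins. This models nodes that decode with private randomness. Rules are deterministic unless stated otherwise.

**Definition 1 (Worst-case breakdown function).** For a Pareto rule $F$, a distance $d\in\{d_\tau,d_\rho\}$ and $0<\delta\le\max d$, let
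$$
\varepsilon_{F,d}(\delta)=\frac1N\min\{h(X,X')\mid d(F(X),F(X'))\ge\delta\}.
$$

For anonymous rules and $d=d_\tau$, this is the minimum over datasets of the empirical breakdown function of [1].

**Example 1 (Borda and Copeland).** Let $\lceil N/2\rceil$ voters cast the identity ranking and the others its reverse. With ties broken by index, both rules return the identity. After one identity ballot is reversed, both return the reverse. Thus $\varepsilon_{F,d_\tau}(D_\tau)=1/N$.

**Borda gossip.** Let $\bar{\mathbf x}(X)=N^{-1}\sum_v\sigma_v$. Then
$$
\|\bar{\mathbf x}(X)-\bar{\mathbf x}(X')\|_\infty\le (n-1)\,h(X,X')/N. \tag{1}
$$
A *decoder* is a map $\Psi:\mathbb R^n\to\mathfrak S_n$. For every $N$ it defines the rule $F_\Psi(X)=\Psi(\bar{\mathbf x}(X))$. In the notation of [1], $\phi$ is the Borda embedding and $\psi=-\Psi$. A decoder *respects unit gaps* if it ranks $i$ above $j$ whenever $x_j-x_i\ge1$. In that case $F_\Psi$ is Pareto.

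In randomized gossip, node $v$ starts from $\mathbf x_v(0)=\sigma_v$. At each step an edge $e$ is drawn with probability $p_e$, and its endpoints average their vectors. Let $\lambda(p)$ be the second smallest eigenvalue of the graph Laplacian with edge weights $p_e$. By [13], as recalled in [1, Lemma B.1],
$$
\mathbb E\sum_v\|\mathbf x_v(t)-\bar{\mathbf x}\|^2\le e^{-\lambda(p)t/2}\sum_v\|\sigma_v-\bar{\mathbf x}\|^2. \tag{2}
$$

## 3 A few ballots defeat every Pareto rule

Our lower bound requires neither anonymity nor a $(\phi,\psi)$-decomposition. The proofs for this section and the next are in Appendix C.

**Theorem 1.** *Let $F$ be a Pareto rule for $N\ge1$ voters, possibly randomized. For every $b\in[n-1]$ there are datasets $X,X'$ with $h(X,X')\le b$ such that*
$$
\mathbb E\,d_\rho(F(X),F(X'))\ge\frac{b\,n(n+1)}6,
\qquad
\mathbb E\,d_\tau(F(X),F(X'))\ge\frac{b\,(n+1)}6.
$$

At $b=n-1$, the two bounds are $D_\rho/2$ and $(n^2-1)/6>D_\tau/3$. The proof constructs a random dataset in which at most $n-1$ ballots are random and all items have the same expected rank in the output. The output then has the largest possible variance, and for a deterministic rule those few ballots account for all of it.

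**Remark 1 (Arbitrary protocols).** Fix a graph, a communication schedule, a node and a time. The output of that node is a rule, generally not an anonymous one. If it is Pareto, Theorem 1 applies. Longer messages, nonlinear updates and more iterations therefore cannot avoid the bound.

The dependence on $b$ and $n$ is correct up to a constant factor.

**Proposition 1.** *For $N\ge n-1$, some Pareto rule satisfies*
$$
d_\tau(F(X),F(X'))\le2(n-1)\,h(X,X')\qquad\text{for all }X,X'.
$$
*For $N\ge(n-1)\,n!$, some anonymous Pareto rule satisfies this with $4$ in place of $2$.*

Together with Theorem 1, this gives, for $N\ge n-1$ and $0<\delta\le(n^2-1)/6$,
$$
\frac1N\left\lceil\frac{\delta}{2(n-1)}\right\rceil
\le\max_{F\text{ Pareto}}\varepsilon_{F,d_\tau}(\delta)
\le\frac1N\left\lceil\frac{6\delta}{n+1}\right\rceil .
$$

## 4 Robust decoders above the threshold

Theorem 1 stops at $b=n-1$. We now show that, for a suitable rule, many more ballots cause little additional damage. Only the last step of Borda gossip has to change.

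> **Algorithm 1: Rounded Borda gossip.**
> **Init:** each node $v$ sets $\mathbf x_v=\sigma_v$.
> **For** $t=1,\dots,T$: draw an edge and average the vectors at its endpoints.
> **Output:** each node rounds $\mathbf x_v$, possibly after rescaling, to a vector $\mathbf a_v\in\mathbb Z^n$ and returns $\operatorname{sort}(\mathbf a_v)$.

**Randomized decoding.** For $U$ uniform on $[0,1)$, let $\Psi^U(\mathbf x)=\operatorname{sort}(\lfloor\mathbf x+U\mathbf 1\rfloor)$. This decoder respects unit gaps for every $U$.

**Theorem 2.** *For all $\mathbf x,\mathbf y\in\mathbb R^n$ and independent $U,U'$,*
$$
\mathbb E\,d_\tau\big(\Psi^U(\mathbf x),\Psi^{U'}(\mathbf y)\big)\le\frac{n^2-1}6+2D_\tau\|\mathbf x-\mathbf y\|_\infty .
$$
*The expected Spearman distance is at most $n$ times this bound.*

By (1), the last term tends to zero with the corrupted fraction. Hence both constants of Theorem 1 at $b=n-1$ are exactly optimal for randomized rules, for every $n$.

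**Deterministic decoding.** Fixing $U$ does not preserve Theorem 2, because the adversary can put all the scores on a rounding boundary. We instead construct a deterministic rounding that works on blocks of $k$ coordinates. At any two nearby points, its outputs on a block are either equal or have approximately the joint statistics of two independent random roundings.

**Theorem 3.** *There is an absolute constant $C$ with the following property. For integers $2\le k\le n$, set*
$$
\eta=\sqrt{\frac{\log k}k}+\frac kn,\qquad \kappa_k=(2k)^{-k-3}.
$$
*There is a deterministic decoder $\Psi_k$ that respects unit gaps and satisfies, whenever $\|\mathbf x-\mathbf y\|_\infty\le\kappa_k$,*
$$
d_\rho(\Psi_k(\mathbf x),\Psi_k(\mathbf y))\le\Big(\frac12+C\eta\Big)D_\rho,
\qquad
d_\tau(\Psi_k(\mathbf x),\Psi_k(\mathbf y))\le\Big(\frac{11}{24}+C\eta\Big)D_\tau .
$$

The tolerance $\kappa_k$ does not depend on $n$. Given $\gamma>0$, fix $k$ so that $C\eta<\gamma$ for all large $n$. For those $n$ and every $N$, Equation (1) shows that $F=F_{\Psi_k}$ satisfies
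$$
\varepsilon_{F,d_\rho}\big((\tfrac12+\gamma)D_\rho\big)\ge\frac{\kappa_k}{n-1},
\qquad
\varepsilon_{F,d_\tau}\big((\tfrac{11}{24}+\gamma)D_\tau\big)\ge\frac{\kappa_k}{n-1}.
$$

**Remark 2 (A simple decoder).** The decoder $\operatorname{sort}(\lfloor\mathbf x\rfloor)$ already improves on Example 1. If $\|\mathbf x-\mathbf y\|_\infty\le1$, then $\lfloor y_i\rfloor-\lfloor x_i\rfloor\in\{-1,0,1\}$, and items with the same difference keep their relative order. The discordant pairs thus form a tripartite graph. So a corrupted fraction of at most $1/(n-1)$ never reverses more than $n^2/3$ pairs.

**The threshold.** For $d\in\{d_\tau,d_\rho\}$, define
$$
\delta_d(n)=\min_{N\ge1}\ \min_{F\text{ Pareto}}\ \max_{h(X,X')\le n-1}d(F(X),F(X')).
$$
The minimum is attained because the values are nonnegative integers.

**Theorem 4.** *Fix $n\ge2$ and $d\in\{d_\tau,d_\rho\}$.*

1. *If $\delta\le\delta_d(n)$, then $\varepsilon_{F,d}(\delta)\le(n-1)/N$ for every $N$ and every Pareto rule $F$.*
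2. *There are a decoder $\Psi$ respecting unit gaps and a constant $\varepsilon_0>0$ such that $\varepsilon_{F_\Psi,d}(\delta)\ge\varepsilon_0$ for every $N$ and every $\delta>\delta_d(n)$.*
3. *With $\zeta_n=(\log n/n)^{1/3}$,*
$$
\frac12\le\frac{\delta_{d_\rho}(n)}{D_\rho}\le\frac12+O(\zeta_n),
\qquad
\frac13<\frac{\delta_{d_\tau}(n)}{D_\tau}\le\frac{11}{24}+O(\zeta_n).
$$

Thus the $n$ coordinates of the Borda embedding suffice to attain the best threshold among all rules. With this embedding, the tolerated fraction of order $1/n$ cannot be improved.

**Proposition 2.** *Let $\Psi$ be a decoder such that $F_\Psi$ is Pareto for every $N$. For $0<\delta<D_\tau$,*
$$
\varepsilon_{F_\Psi,d_\tau}(\delta)\le\frac{n}{D_\tau-\delta}+\frac2N .
$$

**Consequences for gossip.** As in [1], suppose that $b$ nodes replace their ballots and then follow the protocol. Let $\bar{\mathbf x}$ be the average of the clean dataset. The next bounds involve no stability radius.

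**Corollary 1.** *Let $e_t=(n-1)b/N+n^{3/2}e^{-\lambda(p)t/4}$. For every dataset and every $t\ge0$,*
$$
\frac1N\sum_v\mathbb E\,d_\tau\big(\Psi_k(\mathbf x_v(t)),\Psi_k(\bar{\mathbf x})\big)\le\Big(\frac{11}{24}+C\eta+\frac{e_t}{\kappa_k}\Big)D_\tau .
$$
*With independent shifts $U,U_1,\dots,U_N$,*
$$
\frac1N\sum_v\mathbb E\,d_\tau\big(\Psi^{U_v}(\mathbf x_v(t)),\Psi^{U}(\bar{\mathbf x})\big)\le\frac{n^2-1}6+2e_tD_\tau .
$$

## 5 Conclusion and perspectives

An assumption on the data, such as the stability condition of [1], is necessary for any guarantee of small error under contamination. Without one, $n-1$ ballots can remove all positive Spearman correlation with the clean consensus. Guarantees for all datasets begin just beyond that level, and a change of decoder is enough to obtain them.

**Limitations.** We do not determine the Kendall-$\tau$ constant for deterministic rules. The constant $\kappa_k$ is very small, so Theorem 3 is an existence result; the decoders of Theorem 2 and Remark 2 are the practical ones. Theorem 1 concerns the worst dataset and does not exclude better behavior under a statistical model. It also does not cover a comparison in which both outputs share coins hidden from the adversary.

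**Perspectives.** Beyond the Kendall-$\tau$ constant, it remains open whether a richer embedding lets a deterministic Pareto rule tolerate a fraction independent of $n$ just above the threshold.

## References

[1] K. Le Caillec, A. van Elst, I. Colin and S. Clémençon. Decentralized ranking aggregation via gossip: convergence and robustness. arXiv:2602.22847, 2026.

[2] M. Goibert, C. Calauzènes, E. Irurozki and S. Clémençon. Robust consensus in ranking data analysis: definitions, properties and computational issues. *ICML*, 2023.

[3] R. Liang, J. A. Soloff, R. F. Barber and R. Willett. Assumption-free stability for ranking problems. arXiv:2506.02257, 2025.

[4] G. Chichilnisky. Social choice and the topology of spaces of preferences. *Advances in Mathematics*, 1980.

[5] N. Baigent. Preference proximity and anonymous social choice. *Quarterly Journal of Economics*, 1987.

[6] K. Wood, H. Mendes and J. Pulaj. Distributed agreement in the Arrovian framework. arXiv:2409.04685, 2024.

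[7] S. Chaudhuri, M. Herlihy, N. Lynch and M. Tuttle. Tight bounds for $k$-set agreement. *Journal of the ACM*, 2000.

[8] L. Dubins and G. Schwarz. Equidiscontinuity of Borsuk–Ulam functions. *Pacific Journal of Mathematics*, 1981.

[9] M. Saks and S. Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. *Journal of Computer and System Sciences*, 1999.

[10] J. Vander Woude, P. Dixon, A. Pavan, J. Radcliffe and N. V. Vinodchandran. Geometry of rounding. Preprint, 2022.

[11] R. Aharoni and P. Haxell. Hall's theorem for hypergraphs. *Journal of Graph Theory*, 2000.

[12] T. Szabó and G. Tardos. Extremal problems for transversals in graphs with bounded degree. *Combinatorica*, 2006.

[13] S. Boyd, A. Ghosh, B. Prabhakar and D. Shah. Randomized gossip algorithms. *IEEE Transactions on Information Theory*, 2006.

[14] H. E. Daniels. Rank correlation and population models. *Journal of the Royal Statistical Society B*, 1950.

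[15] B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 1981.

[16] P. Diaconis and R. L. Graham. Spearman's footrule as a measure of disarray. *Journal of the Royal Statistical Society B*, 1977.

## Outline of the supplementary materials

Appendix A collects estimates on rank distances. Appendix B constructs the deterministic rounding map. Appendix C proves the results of Sections 3 and 4.

## A Preliminaries on rank distances

The first lemma is a form of Daniels' inequality [14]. We include its short proof.

**Lemma A.1.** *For all $\sigma,\sigma'\in\mathfrak S_n$, we have $d_\rho(\sigma,\sigma')\le n\,d_\tau(\sigma,\sigma')$.*

*Proof.* Put $\mathbf u=\sigma-\sigma'$ and $w_{ij}=\mathbb I\{\sigma(j)<\sigma(i)\}-\mathbb I\{\sigma'(j)<\sigma'(i)\}$. Then $w_{ij}=-w_{ji}$, $u_i=\sum_jw_{ij}$ and $\sum_{i<j}w_{ij}^2=d_\tau$. Since $\sum_iu_i=0$, we also have $\sum_{i<j}(u_i-u_j)^2=n\|\mathbf u\|^2$. By Cauchy–Schwarz,
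$$
\|\mathbf u\|^2=\sum_{i<j}w_{ij}(u_i-u_j)\le\sqrt{n\,d_\tau}\,\|\mathbf u\|. \qquad\square
$$

A *random rounding* of $\mathbf x$ is the vector $\mathbf A$ with $A_i=\lfloor x_i+U_i\rfloor$, where the $U_i$ are independent and uniform on $[0,1)$. It satisfies $|A_i-x_i|<1$ and $\mathbb P(A_i>\ell)=\operatorname{clip}(x_i-\ell)$ for $\ell\in\mathbb Z$. Two random roundings $\mathbf A,\mathbf A'$ of the same vector form a *coupled pair* if they share $U_i$ on a fixed set of coordinates and use independent variables elsewhere.

**Lemma A.2.** *For a coupled pair in $\mathbb Z^n$, the rankings $\xi=\operatorname{sort}(\mathbf A)$ and $\xi'=\operatorname{sort}(\mathbf A')$ satisfy*
$$
\mathbb E\,d_\rho(\xi,\xi')\le\frac{D_\rho}2,
\qquad
\mathbb E\,d_\tau(\xi,\xi')\le\frac{11}{24}D_\tau+\frac n6 .
$$

*Proof.* Given the shared variables, $\xi$ and $\xi'$ are independent and identically distributed. By the law of total variance, every $f:\mathfrak S_n\to\mathbb R$ satisfies
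$$
\mathbb E(f(\xi)-f(\xi'))^2\le2\operatorname{Var}f(\xi). \tag{3}
$$
Taking $f(\xi)=\xi(i)$ and summing over $i$ gives
$$
\mathbb E\,d_\rho(\xi,\xi')\le2\,\mathbb E\big\|\xi-\tfrac{n+1}2\mathbf 1\big\|^2=D_\rho/2.
$$

For the second bound, note that $\xi$ sorts the numbers $y_i+B_i$, where $y_i=\lfloor x_i\rfloor+i/(n+1)$ and the $B_i$ are independent Bernoulli variables with means $\theta_i=x_i-\lfloor x_i\rfloor$. Renumber the items so that $y_1<\dots<y_n$. For $i<j$, the probability that $j$ is above $i$ is $q_{ij}=\theta_i(1-\theta_j)$ if $y_j<y_i+1$, and zero otherwise. Applying (3) to the indicators of these events gives
$$
\mathbb E\,d_\tau(\xi,\xi')\le\sum_{i<j}2q_{ij}(1-q_{ij})=\frac{D_\tau}2-\frac12\sum_{i<j}m_{ij}^2, \tag{4}
$$
where $m_{ij}=1-2q_{ij}$. With $z_i=2\theta_i-1\in[-1,1]$, we have $m_{ij}=\frac12(1-z_i+z_j+z_iz_j)$.

Let $c_{ij}=1-2|i-j|/n$ and $S=(n-1)(n-2)/6$. Direct summation gives
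$$
\sum_{i<j}c_{ij}=\sum_{i<j}c_{ij}^2=S,
\qquad
\sum_{j>i}c_{ij}=\sum_{j<i}c_{ij}\quad\text{for every }i.
$$
The last identity implies $\sum_{i<j}c_{ij}(z_i-z_j)=0$.

The matrix $(c_{ij})$ is the Gram matrix of the unit vectors $n^{-1/2}(1,\dots,1,-1,\dots,-1)$ with $i$ positive entries, $i\in[n]$. Hence $\sum_{i<j}c_{ij}z_iz_j\ge-\frac12\sum_iz_i^2\ge-n/2$. It follows that $\sum_{i<j}c_{ij}m_{ij}\ge S/2-n/4$.

Since $m^2\ge cm-c^2/4$, we obtain $\sum_{i<j}m_{ij}^2\ge(S-n)/4$. Substituting this into (4), with $S=D_\tau/3-(n-1)/3$, proves the bound. $\square$

For $\mathbf a,\mathbf a'\in\mathbb Z^n$, let $\mu_{\mathbf a,\mathbf a'}$ be the uniform probability measure on the $n$ points
$$
\Big(a_i+\frac i{n+1},\ a'_i+\frac i{n+1}\Big)\in\mathbb R^2.
$$
A *quadrant* is a set of the form $(s,\infty)\times(t,\infty)$.

**Lemma A.3.** *Let $(\mathbf A,\mathbf A')$ be a coupled pair with rankings $\xi,\xi'$. Put $\nu=\mathbb E\mu_{\mathbf A,\mathbf A'}$ and $\mu=\mu_{\mathbf a,\mathbf a'}$, and suppose that $|\mu(Q)-\nu(Q)|\le\zeta$ for all quadrants $Q$. Then $\sigma=\operatorname{sort}(\mathbf a)$ and $\sigma'=\operatorname{sort}(\mathbf a')$ satisfy*
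$$
|d_\tau(\sigma,\sigma')-\mathbb E\,d_\tau(\xi,\xi')|\le8\zeta n^2+n,
\qquad
|d_\rho(\sigma,\sigma')-\mathbb E\,d_\rho(\xi,\xi')|\le24\zeta n^3+6n^2 .
$$

*Proof.* Both measures have finite support. By inclusion–exclusion, they differ by at most $4\zeta$ on every product of two intervals. Writing points of $\mathbb R^2$ as $(s_l,t_l)$, consider
$$
E_2=\{s_1<s_2,\ t_1>t_2\}\subset(\mathbb R^2)^2,
\qquad
E_3=\{s_2\le s_1,\ t_3\le t_1\}\subset(\mathbb R^2)^3 .
$$
When all points but one are fixed, the section of $E_m$ is a product of intervals, possibly empty. Replacing the factors one at a time therefore gives
$$
|\mu^{\otimes m}(E_m)-\nu^{\otimes m}(E_m)|\le4m\zeta,\qquad m=2,3.
$$

The pairs $(A_i,A_i')$ are independent across $i$. Expand $\nu^{\otimes m}(E_m)$ and $\mathbb E\mu_{\mathbf A,\mathbf A'}^{\otimes m}(E_m)$ as averages over $m$-tuples of items. Their terms agree when the items are distinct, so the two averages differ by at most $\binom m2/n$.

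The result now follows from the identities
$$
d_\tau(\sigma,\sigma')=n^2\mu^{\otimes2}(E_2),
\qquad
d_\rho(\sigma,\sigma')=2\sum_{i=1}^ni^2-2n^3\mu^{\otimes3}(E_3),
$$
and the same identities for $(\xi,\xi')$. $\square$

## B Deterministic rounding

Fix $k\ge2$ and put $r=(2k)^{-k}/(5k^2)$. Distances and diameters in this appendix use the $\ell_\infty$ norm unless another is indicated. Two distinct cells of a partition are *adjacent* if they contain points at distance at most $r$.

### B.1 A partition with few earlier neighbors

**Lemma B.1.** *There is a partition of $\mathbb R^k$ into countably many cells, each with a generation in $\{0,\dots,k\}$, such that:*

1. *every cell has diameter at most $1/k$;*
2. *adjacent cells have different generations;*
3. *every cell is adjacent to at most $k(k+1)$ cells of lower generation.*

*Proof.* We first partition $\mathbb Z^k$. For $\mathbf z\in\mathbb Z^k$, let $j(\mathbf z)$ be the least element of $\{0,\dots,k\}$ that is not congruent modulo $k+1$ to any coordinate of $\mathbf z$. Define the label
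$$
\beta(\mathbf z)=\Big(j(\mathbf z),\ \Big\lfloor\frac{\mathbf z-j(\mathbf z)\mathbf 1}{k+1}\Big\rfloor\Big).
$$
Points with the same label are at distance at most $k-1$.

Suppose that $\|\mathbf z-\mathbf z'\|_\infty\le1$ and $j(\mathbf z)=j(\mathbf z')=j$. The floor in the label changes between consecutive integers only if one of them is congruent to $j$. Hence $\beta(\mathbf z)=\beta(\mathbf z')$. It follows that a subset of $\mathbb Z^k$ of diameter at most $1$ carries at most $k+1$ labels.

We use this partition at $k+1$ scales. For $g=0,\dots,k$, put
$$
s_g=k^{-2}(2k)^{-g},\qquad
H_g=s_g(\mathbb Z+\tfrac12),\qquad
\mathbf z_g(\mathbf x)=\lfloor\mathbf x/s_g+\tfrac12\mathbf 1\rfloor .
$$
Note that $r=s_k/5$. If $g<g'$, then $s_g/s_{g'}$ is an even integer, so $H_g\subset s_{g'}\mathbb Z$. The sets $H_g$ and $H_{g'}$ are therefore at distance at least $s_k/2>2r$.

Thus each of the $k$ coordinates of $\mathbf x$ is within $r$ of at most one of the $k+1$ sets $H_g$. Let $g(\mathbf x)$ be the least $g$ such that every coordinate is at distance greater than $r$ from $H_g$. The cells are the nonempty level sets of
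$$
\mathbf x\longmapsto\big(g(\mathbf x),\ \beta(\mathbf z_{g(\mathbf x)}(\mathbf x))\big),
$$
and the first component is the generation.

A cell of generation $g$ has diameter at most $ks_g\le1/k$, which proves the first claim.

If $\|\mathbf x-\mathbf y\|_\infty\le r$ and $g(\mathbf x)=g(\mathbf y)=g$, then no point of $H_g$ lies between $x_i$ and $y_i$. So $\mathbf z_g(\mathbf x)=\mathbf z_g(\mathbf y)$, and the two points are in the same cell. This proves the second claim.

Finally, let $g'<g$. The $r$-neighborhood of a cell of generation $g$ has diameter at most $ks_g+2r\le s_{g'}$. Its image under $\mathbf z_{g'}$ has diameter at most $1$, so the neighborhood meets at most $k+1$ cells of generation $g'$. Summing over $g'<g$ proves the third claim. $\square$

### B.2 Labeling the cells

**Lemma B.2.** *Let $\Delta=2\sqrt{k\log k}$. There is a map $R_k:\mathbb R^k\to\mathbb Z^k$ with $\|R_k(\mathbf x)-\mathbf x\|_\infty<3/2$ and the following property. Whenever $\|\mathbf x-\mathbf y\|_\infty\le r$, there are random roundings $\mathbf A,\mathbf A'$ of $\mathbf x$, either equal or independent, such that for all $\ell,m\in\mathbb Z$,*
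$$
\Big|\#\{i\mid R_k(\mathbf x)_i>\ell,\ R_k(\mathbf y)_i>m\}-\sum_{i=1}^k\mathbb P(A_i>\ell,\ A_i'>m)\Big|\le2\Delta+7 .
$$

*Proof.* Define $\mathbf u^\ell(\mathbf x)=(\operatorname{clip}(x_i-\ell))_{i\in[k]}$. This map is $1$-Lipschitz for the $\ell_1$ norm. For an integer vector $\mathbf a$, it is the indicator vector of $\{i\mid a_i>\ell\}$. For fixed $\mathbf x$, it takes at most $2k+1$ values as $\ell$ ranges over $\mathbb Z$, and one of them is $\mathbf 1$.

Choose a point $\mathbf x_K$ in each cell $K$ of Lemma B.1. We assign labels $\mathbf a_K\in\mathbb Z^k$ in increasing order of generation. Let $T_K$ consist of all vectors $\mathbf u^m(\mathbf x_K)$ and $\mathbf u^m(\mathbf a_{K'})$, where $m\in\mathbb Z$ and $K'$ is an adjacent cell of lower generation. Then $|T_K|\le(2k+1)(k^2+k+1)$. We claim that some realization $\mathbf a_K$ of a random rounding of $\mathbf x_K$ satisfies
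$$
|\langle\mathbf u^\ell(\mathbf a_K)-\mathbf u^\ell(\mathbf x_K),\mathbf w\rangle|\le\Delta
\qquad\text{for all }\ell\in\mathbb Z,\ \mathbf w\in T_K. \tag{5}
$$

The inner product vanishes unless $\ell$ is the floor of a coordinate of $\mathbf x_K$, which leaves at most $k$ values of $\ell$. For each of them, it is a sum of $k$ independent centered variables, each with range of length at most $1$. By Hoeffding's inequality, its absolute value exceeds $\Delta$ with probability at most $2e^{-2\Delta^2/k}=2k^{-8}$. The total failure probability is at most
$$
2(2k+1)(k^2+k+1)k^{-7}\le\frac{70}{128}<1,
$$
which proves the claim.

Set $R_k=\mathbf a_K$ on $K$. Then $\|R_k(\mathbf x)-\mathbf x\|_\infty<1+1/k\le3/2$.

Now let $\mathbf x\in K$ and $\mathbf y\in K'$ be at distance at most $r$. By the diameter bound and $kr\le1$,
$$
\|\mathbf x-\mathbf x_K\|_1\le1,\qquad
\|\mathbf x-\mathbf x_{K'}\|_1\le2,\qquad
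\|\mathbf x_K-\mathbf x_{K'}\|_1\le3 .
$$

If $K=K'$, take $\mathbf A=\mathbf A'$. The count in the statement is $\langle\mathbf u^{\max(\ell,m)}(\mathbf a_K),\mathbf 1\rangle$. By (5), it is within $\Delta+1$ of $\langle\mathbf u^{\max(\ell,m)}(\mathbf x),\mathbf 1\rangle$, which is the required sum of probabilities.

If $K\ne K'$, take $\mathbf A$ and $\mathbf A'$ independent. The cells are adjacent, so their generations differ. Suppose that $K'$ has the lower one, and write $\approx_s$ for equality up to an error of at most $s$. Applying (5) first to $K$ and then to $K'$ gives
$$
\begin{aligned}
\langle\mathbf u^\ell(\mathbf a_K),\mathbf u^m(\mathbf a_{K'})\rangle
&\approx_\Delta\langle\mathbf u^\ell(\mathbf x_K),\mathbf u^m(\mathbf a_{K'})\rangle
\approx_3\langle\mathbf u^\ell(\mathbf x_{K'}),\mathbf u^m(\mathbf a_{K'})\rangle\\
&\approx_\Delta\langle\mathbf u^\ell(\mathbf x_{K'}),\mathbf u^m(\mathbf x_{K'})\rangle
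\approx_4\langle\mathbf u^\ell(\mathbf x),\mathbf u^m(\mathbf x)\rangle .
\end{aligned}
$$
The first expression is the count, and the last is the sum of probabilities. If $K$ has the lower generation, exchange the roles of $(K,\ell)$ and $(K',m)$. $\square$

## C Proofs of main results

### C.1 Proof of Theorem 1

Item indices are taken modulo $n$. Let $\pi_i$ be the ballot that lists the items in the order $i+1,i+2,\dots,i+n$. Every $\pi_j$ with $j\ne i$ ranks $i$ above $i+1$.

For a probability vector $\mathbf w\in\mathbb R^n$, cut $[0,N]$ into consecutive intervals $J_1,\dots,J_n$ of lengths $Nw_1,\dots,Nw_n$. Define a random dataset $X_{\mathbf w}$ in which the voters act independently, and voter $v$ casts $\pi_i$ with probability equal to the length of $J_i\cap[v-1,v]$. There are $n-1$ cut points, so at most $n-1$ ballots are random. Put
$$
g_i(\mathbf w)=\mathbb E\big[F(X_{\mathbf w})(i+1)-F(X_{\mathbf w})(i)\big].
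$$
These functions are continuous and sum to zero. If $w_i=0$, then almost surely nobody casts $\pi_i$, and the Pareto property gives $g_i(\mathbf w)\ge1$.

Write $g_i^+=\max(g_i,0)$ and $G=\sum_ig_i^+$. By Brouwer's theorem, the self-map of the simplex
$$
\mathbf w\longmapsto\Big(\frac{w_i+g_i^+(\mathbf w)}{1+G(\mathbf w)}\Big)_{i\in[n]}
$$
has a fixed point. At that point $g_i^+=w_iG$ for every $i$. If $G>0$, then $g_i>0$ whenever $w_i>0$, and we already know that $g_i>0$ whenever $w_i=0$. This contradicts $\sum_ig_i=0$. Thus $G=0$, and all the $g_i$ vanish.

Fix this $\mathbf w$ and write $X=X_{\mathbf w}$. All expected ranks are equal, so $\mathbb EF(X)=\frac{n+1}2\mathbf 1$. Every ranking is at the same distance from this vector, and hence
$$
\mathbb E\|F(X)-\mathbb EF(X)\|^2=\frac{n(n^2-1)}{12}. \tag{6}
$$

Let $V$ be the set of voters with random ballots. The output is a function of independent coordinates indexed by $V\cup\{0\}$, where coordinate $0$ holds the coins of the rule. Its orthogonal Hoeffding decomposition [15] is
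$$
F(X)-\mathbb EF(X)=\sum_{\emptyset\ne S\subseteq V\cup\{0\}}f_S .
$$
Here $f_S$ depends only on the coordinates in $S$, and has mean zero in each of them when the others are fixed. Consequently, if the coordinates in a set $B$ are resampled independently, the expected squared change of the output is $2\sum_{S\cap B\ne\emptyset}\mathbb E\|f_S\|^2$.

Let $B$ consist of coordinate $0$ and a uniformly random subset of $V$ of size $\min(b,|V|)$. Every nonempty $S$ meets $B$ with probability at least $b/(n-1)$. The resampled dataset $X'$ always satisfies $h(X,X')\le b$, and (6) gives
$$
\mathbb E\,d_\rho(F(X),F(X'))\ge\frac{2b}{n-1}\cdot\frac{n(n^2-1)}{12}=\frac{b\,n(n+1)}6 .
$$
The two sets of coins are independent of each other and of $(X,X')$. So some realization of $(X,X')$ satisfies the same inequality, with the expectation taken over the coins only. Lemma A.1 gives the Kendall bound for this pair. $\square$

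### C.2 Proof of Proposition 1

We use serial dictatorship. For $t=1,\dots,n-1$, voter $t$ gives rank $t$ to their favorite remaining item, and the last item receives rank $n$. If all voters rank $i$ above $j$, then $j$ cannot be chosen while $i$ remains. So the rule is Pareto.

Change one ballot and compare the two executions. They agree before that voter's turn. Immediately after it, the two sets of remaining items are equal or have the form $L\cup\{a\}$ and $L\cup\{a'\}$.

This property persists. At a later turn, the same ballot is used in both executions. It selects either the exceptional item or its favorite element of $L$, and in each of the four cases the new sets differ by at most one exchange.

Let $S_t,S_t'$ be the sets of the first $t$ items in the two outputs $\sigma,\sigma'$. The Diaconis–Graham inequality [16] bounds the Kendall distance by the footrule distance, so
$$
d_\tau(\sigma,\sigma')\le\sum_i|\sigma(i)-\sigma'(i)|=\sum_{t=1}^{n-1}|S_t\triangle S_t'|\le2(n-1).
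$$
The triangle inequality extends this to any number of changed ballots.

For the anonymous rule, fix an enumeration of $\mathfrak S_n$. At turn $t$, use the first ranking that is cast by at least $t$ voters. One exists because $N\ge(n-1)n!$. Changing a ballot lowers one count by $1$ and raises another by $1$, so it alters the ranking used in at most two turns. The previous bound applies to each of them. $\square$

### C.3 Proof of Theorem 2

For $i<j$, the ranking $\Psi^U(\mathbf x)$ puts $j$ above $i$ with probability $q_{ij}=\operatorname{clip}(x_i-x_j)$. Define $q'_{ij}$ from $\mathbf y$ in the same way. The two outputs disagree on this pair with probability
$$
2q_{ij}(1-q_{ij})+(q'_{ij}-q_{ij})(1-2q_{ij})\le2q_{ij}(1-q_{ij})+2\|\mathbf x-\mathbf y\|_\infty .
$$

Let $\theta_i$ be the fractional part of $x_i$. If $0<q_{ij}<1$, then $|\theta_i-\theta_j|$ equals $q_{ij}$ or $1-q_{ij}$. In every case, therefore,
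$$
q_{ij}(1-q_{ij})\le|\theta_i-\theta_j|-(\theta_i-\theta_j)^2.
$$
Let $z_1\le\dots\le z_n$ be the numbers $\theta_i$, sorted and translated to have mean zero. Then
$$
\sum_{i<j}q_{ij}(1-q_{ij})\le\sum_i\big[(2i-n-1)z_i-nz_i^2\big]\le\sum_i\frac{(2i-n-1)^2}{4n}=\frac{n^2-1}{12}.
$$
Summing the disagreement probabilities proves the Kendall bound. Lemma A.1 gives the Spearman bound. $\square$

### C.4 Proof of Theorem 3

Split $[n]$ into consecutive blocks of size $k$, leaving fewer than $k$ final coordinates. Define $R:\mathbb R^n\to\mathbb Z^n$ by applying $R_k$ to each block and the floor function to the final coordinates. Set
$$
\Psi_k(\mathbf x)=\operatorname{sort}(R(3\mathbf x)).
$$
If $x_j-x_i\ge1$, then $R(3\mathbf x)_i<3x_i+\frac32\le3x_j-\frac32<R(3\mathbf x)_j$. So $\Psi_k$ respects unit gaps.

Let $\|\mathbf x-\mathbf y\|_\infty\le\kappa_k$, and put $\mathbf a=R(3\mathbf x)$ and $\mathbf a'=R(3\mathbf y)$. Since $3\kappa_k\le r$, Lemma B.2 applies in every block. Take the resulting pairs of random roundings independently across blocks, and use equal roundings on the final coordinates. This gives a coupled pair $(\mathbf A,\mathbf A')$ of random roundings of $3\mathbf x$.

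Fix a quadrant $Q=(s,\infty)\times(t,\infty)$. The $i$-th point of $\mu_{\mathbf a,\mathbf a'}$ lies in $Q$ exactly when
$$
a_i>\Big\lfloor s-\frac i{n+1}\Big\rfloor
\quad\text{and}\quad
a_i'>\Big\lfloor t-\frac i{n+1}\Big\rfloor,
$$
and the same holds for $(\mathbf A,\mathbf A')$. Each threshold changes at most once as $i$ runs through $[n]$. Both are therefore constant on all blocks except at most two.

Apply Lemma B.2 on the blocks where they are constant, and bound the contribution of the at most $3k$ other coordinates trivially. This yields
$$
|\mu_{\mathbf a,\mathbf a'}(Q)-\mathbb E\mu_{\mathbf A,\mathbf A'}(Q)|\le\frac{2\Delta+7}k+\frac{3k}n=O(\eta).
$$
Since $1/n\le\eta$, Lemmas A.2 and A.3 give
$$
d_\rho(\Psi_k(\mathbf x),\Psi_k(\mathbf y))\le\tfrac12D_\rho+O(\eta n^3),
\qquad
d_\tau(\Psi_k(\mathbf x),\Psi_k(\mathbf y))\le\tfrac{11}{24}D_\tau+O(\eta n^2),
$$
with absolute constants. The theorem follows from $n^3\le4D_\rho$ and $n^2\le4D_\tau$. $\square$

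### C.5 Proof of Theorem 4

Part 1 follows from the definition of $\delta_d(n)$.

For part 2, let $F_0$ be a Pareto rule on $N_0$ voters that attains $\delta_d(n)$. Given $\mathbf x\in\mathbb R^n$, form the virtual ballots
$$
\pi_v(\mathbf x)=\operatorname{sort}\big(\lfloor\mathbf x+(v/N_0-x_n)\mathbf 1\rfloor\big),\qquad v\in[N_0],
$$
and set $\Psi(\mathbf x)=F_0(\pi_1(\mathbf x),\dots,\pi_{N_0}(\mathbf x))$. If $x_j-x_i\ge1$, every virtual ballot ranks $i$ above $j$. Thus $\Psi$ respects unit gaps.

Suppose that $\|\mathbf x-\mathbf y\|_\infty<1/(2N_0)$. For each $i<n$, the interval between $x_i-x_n$ and $y_i-y_n$ contains at most one point of $N_0^{-1}\mathbb Z$. The $i$-th rounded coordinate of virtual voter $v$ can change only if this point lies in $\mathbb Z-v/N_0$, which happens for at most one $v$. The $n$-th rounded coordinate never changes.

At most $n-1$ virtual ballots therefore differ, so $d(\Psi(\mathbf x),\Psi(\mathbf y))\le\delta_d(n)$. By (1), we may take $\varepsilon_0=1/(2N_0(n-1))$.

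The lower bounds in part 3 follow from Theorem 1 with $b=n-1$. For the upper bounds, apply Theorem 3 with $k=\lceil n^{2/3}(\log n)^{1/3}\rceil$, and use (1) with any $N\ge(n-1)^2/\kappa_k$. $\square$

### C.6 Proof of Proposition 2

Let $b$ be the least integer with $b\ge Nn/(D_\tau-\delta)$ and $b\equiv N\pmod2$. If $b>N$, the claimed bound exceeds $1$ and is trivial. Otherwise put $\varepsilon=b/N$ and fix a ranking $\sigma$. Let $X$ contain $\sigma$ with frequency $\alpha=(1+\varepsilon)/2$ and its reverse with frequency $1-\alpha$.

We claim that $F_\Psi(X)$ ranks $i$ above $j$ whenever $L=\sigma(j)-\sigma(i)\ge1/\varepsilon$. This is the Pareto property if $\varepsilon=1$, so assume $\varepsilon<1$. Then $L\ge2$.

In either ballot, $i$ and $j$ occupy two positions $a$ and $a+L$. To *glue* the ballot, replace it by the equal mixture of two ballots in which $(i,j)$ occupy positions $(a,a+1)$ and $(a+L-1,a+L)$ respectively, with the other items in their original relative order. Gluing preserves the mean rank of every other item. It changes the mean rank of $i$ by $(L-1)/2$ in $\sigma$ and by $-(L+1)/2$ in the reverse. The changes for $j$ are the opposite ones.

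Glue all the reversed ballots, together with a mass $(1-\alpha)(L+1)/(L-1)$ of the ballots $\sigma$. This mass is at most $\alpha$ because $\varepsilon L\ge1$. The average rank vector is unchanged, and every ballot now ranks $i$ above $j$. The new frequencies are rational, so they describe a dataset for some number of voters. The Pareto property on that dataset proves the claim.

Let $X'$ have the two frequencies exchanged, with $h(X,X')=b$. Applied to the reverse of $\sigma$, the claim shows that $F_\Psi(X')$ orders all these pairs the other way. At most $n/\varepsilon\le D_\tau-\delta$ pairs have $L<1/\varepsilon$. Hence the outputs are at distance at least $\delta$, while $b/N\le n/(D_\tau-\delta)+2/N$. $\square$

### C.7 Proof of Corollary 1

Let $\bar{\mathbf y}$ be the average of the reported ballots $\sigma'_v$. The mean minimizes the sum of squared distances, so
$$
\frac1N\sum_v\|\sigma_v'-\bar{\mathbf y}\|^2\le\frac1N\sum_v\big\|\sigma'_v-\tfrac{n+1}2\mathbf 1\big\|^2\le n^3.
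$$
Equations (1) and (2), with the triangle and Cauchy–Schwarz inequalities, give
$$
\frac1N\sum_v\mathbb E\|\mathbf x_v(t)-\bar{\mathbf x}\|_\infty\le e_t .
$$
The randomized bound now follows from Theorem 2.

For the deterministic bound, Markov's inequality shows that the probability of $\|\mathbf x_v(t)-\bar{\mathbf x}\|_\infty>\kappa_k$, averaged over $v$, is at most $e_t/\kappa_k$. Bound the distance by $D_\tau$ on this event, and apply Theorem 3 on its complement. $\square$
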